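# Margin-Based Lower Bounds for Voting Classifiers That Hold for Every Training Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the margin bound of Larsen and Schalburg for voting classifiers over a finite hypothesis set $\mathcal H$ cannot be improved by choosing, reweighting or synthesizing the training set, as long as the number of training points with a small margin is polynomial in $|\mathcal H|$. Beyond this range it can be improved: for a fixed margin, the best $n$ points achieve the worst-case rate $\sqrt{\ln|\mathcal H|}\cdot n^{-1/2-\Theta(1/\ln|\mathcal H|)}$.

## 1 Introduction

Boosting combines many inaccurate hypotheses into one accurate weighted vote. Margin theory explains why such a vote can be trusted: if it is confidently correct on most of a random training set, it is correct on most new data. Training sets need not be random, however. Large data sets are often pruned, reweighted or replaced by synthetic examples. This paper asks how much such care can improve the guarantees of margin theory.

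Let $\mathcal H\subseteq\{-1,+1\}^{\mathcal X}$ consist of $N$ base hypotheses. The voting classifiers are the elements of its convex hull $\mathcal C(\mathcal H)$, and the margin of $f\in\mathcal C(\mathcal H)$ on a labeled point $(x,y)$ is $yf(x)$. For a distribution $\mathcal D$ over labeled points, put
$$\mathcal L^\theta_{\mathcal D}(f)=\Pr_{(x,y)\sim\mathcal D}[yf(x)\le\theta],\qquad \mathcal L_{\mathcal D}(f)=\mathcal L^0_{\mathcal D}(f),\qquad \Lambda=\frac{\ln N}{\theta^2}.$$
We identify a training set $S$ with its empirical distribution and treat failure probabilities as constants.

For $n$ i.i.d. samples, Schapire, Freund, Bartlett and Lee [SFBL98] bounded the gap $\mathcal L_{\mathcal D}(f)-\mathcal L_S^\theta(f)$ by $O(\sqrt{\Lambda\ln(n)/n})$. After refinements by Breiman [Bre99] and by Gao and Zhou [GZ13], Larsen and Schalburg [LS25] proved that every $f$ with $\mathcal L_S^\theta(f)\le\tau$ satisfies
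$$\mathcal L_{\mathcal D}(f)-\mathcal L_S^\theta(f)=O\left(\sqrt{\frac{\tau\ln(e/\tau)\Lambda}{n}}+\frac{\Lambda\ln(n/\Lambda)}{n}\right).\tag{1}$$
This matches the lower bound of Grønlund, Kamma and Larsen [GKL20], which builds on [GKLMN19].

That lower bound exploits sampling noise: some points happen to be drawn too rarely, and a voting classifier errs on exactly those. It says nothing about a training set selected with knowledge of $\mathcal D$. For halfspaces in a fixed dimension, such sets are known to beat the rate $n^{-1/2}$ [Mat95].

### Our Contribution

We consider two ways of replacing the random sample.

- A *chosen training set of size $n$* is any probability distribution $S$ on at most $n$ points of the support of $\mathcal D$.
- A *summary* is any encoding of $\mathcal D$ as a bit string, together with a decoder. It has *error $\Delta$ at level $\tau$* if, for all $\mathcal D$, all $f\in\mathcal C(\mathcal H)$ and all $t\in[0,\tau]$, the decoder accepts $(f,t)$ when $\mathcal L^\theta_{\mathcal D}(f)\le t$ and rejects it when $\mathcal L_{\mathcal D}(f)\ge t+\Delta$.

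The signs $yh(x)$ of $n$ points take $nN$ bits. Summaries of this length therefore include all synthetic training sets of $n$ points.

Let $\mathcal H$ be the $N$ coordinate functions on $\{-1,+1\}^N$. We call $\Delta$ *unavoidable at level $\tau$* if both of the following hold.

**(a)** There is a distribution $\mathcal D$ such that, for every chosen training set $S$ of size $n$, some $f\in\mathcal C(\mathcal H)$ has $\mathcal L^\theta_S(f)\le\tau$ and $\mathcal L_{\mathcal D}(f)\ge\mathcal L^\theta_S(f)+\Delta$.

**(b)** No summary of $nN$ bits has error $\Delta$ at level $\tau$.

**Theorem 1.** *There are constants $c,C>0$ with the following property. Suppose that*
$$N\ge C,\qquad N^{-c}\le\theta\le c,\qquad C\Lambda\le n\le 2^{N^c}.\tag{2}$$
*Then for every $\tau\in[0,1]$, the quantity*
$$c\left((1+\tau n)^{-C/\ln N}\sqrt{\frac{\tau\ln(e/\tau)\Lambda}{n}}+\frac{\Lambda\ln(n/\Lambda)}{n}\right)$$
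*is unavoidable at level $\tau$. The first term is read as $0$ when $\tau=0$.*

The factor $(1+\tau n)^{-C/\ln N}$ is a constant when $\tau n\le N^{O(1)}$. In that case no training set improves on (1), not even in its logarithmic factors. This covers every $\tau$ when $n$ is polynomial in $N$, and every $n$ in (2) when $\tau=0$.

The extra factor cannot be removed, because chosen training sets eventually beat random ones by a power of $n$.

**Theorem 2.** *There is a constant $C$ such that for every $\mathcal H$ of size $N\ge2$, every $\mathcal D$ and every $n\le2^N$, some unweighted multiset $S$ of $n$ points from the support of $\mathcal D$ satisfies*
$$\mathcal L_{\mathcal D}(f)\le\mathcal L_S^\theta(f)+C\,n^{-\theta/(48\ln N)}\sqrt{\frac{\ln N}{\theta^2n}}$$
*for all $f\in\mathcal C(\mathcal H)$ and $\theta\in(0,1]$. There is also a summary of $nN$ bits whose error at level $1$ is at most the last term.*

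For fixed $\theta\le c$ and fixed $\tau>0$, the two theorems determine the optimal gap throughout (2) to be
$$\sqrt{\ln N}\cdot n^{-1/2-\Theta(1/\ln N)},$$
up to constant factors. Our last result shows that for small margins the polynomial gain sets in late.

**Theorem 3.** *For suitable constants in (2), if also $n\le N^{c/\theta}$, then $c\sqrt{\Lambda/(n(1+\log_Nn))}$ is unavoidable at level $1$.*

Taking $n=\lfloor N^{c/\theta}\rfloor$ shows that the factor $\theta$ in the exponent of Theorem 2 cannot be increased beyond $O(\theta\ln(1/\theta))$.

Section 2 explains the ideas. Section 3 derives Theorems 1 and 3 from four lemmas, which are proved in Sections 5–7. Theorem 2 is proved in Section 8.

### Other Related Work

Liberty, Mitzenmacher, Thaler and Ullman [LMTU16] show that uniform sampling is an essentially optimal sketch for the frequencies of conjunctions. A conjunction of $1/\theta$ hypotheses is a vote with margin $\Theta(\theta)$. For polynomial $n$, their result therefore forces a summary error of roughly $\sqrt{\ln N/(\theta n)}$. Theorem 1 is larger by a factor $\theta^{-1/2}$, and it also covers all levels $\tau$ and superpolynomial $n$. We use their encoding argument to prove (b).

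Without margins, chosen training sets are studied as $\varepsilon$-nets and $\varepsilon$-approximations. Komlós, Pach and Woeginger [KPW92] show that the logarithm in the size of $\varepsilon$-nets is necessary for VC classes. Viewing voting classifiers as halfspaces in $\mathbb R^N$, the bound of Matoušek [Mat95] gains only about $1/(2N)$ in the exponent. Karnin and Liberty [KL19] use discrepancy to build coresets for analytic losses.

Adibelli and Tomon [AT26], following Goh and Hatami, use algebraic integers to construct incidence matrices with cheap randomized protocols and large factorization norm. Our Lemma 6(iii) rests on a related phenomenon. We obtain it from the Merlin–Arthur protocol for inner product of Aaronson and Wigderson [AW09], with algebraic geometry codes as in Rubinstein [Rub18].

For i.i.d. samples and $\tau=0$, Høgsgaard [Høg26] has extended (1) to classes of finite VC-dimension.

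## 2 Proof Overview

This section is informal and ignores constant factors.

#### Proof of [LS25]

Larsen and Schalburg replace $f$ by the average $g$ of $k$ hypotheses drawn according to its weights. The probability that $g$ has a small margin on $(x,y)$ is a polynomial of degree $k$ in $yf(x)$. Their proof thus splits a margin loss into a polynomial and a remainder. The polynomial is handled by a union bound. The remainder has a Lipschitz constant that decays exponentially in $k\theta^2$, and it is handled by contraction.

#### Choosing the Training Set

A chosen training set of size $N^{O(k)}$ can reproduce the mean of every product of at most $k$ of the signs $yh(x)$ almost exactly. This removes the polynomial part and leaves only the remainder. With Chebyshev polynomials in place of sampling, the remainder decays exponentially in $k\theta$. Taking $k\approx\log_Nn$ gives Theorem 2.

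#### Our Key Construction

For the lower bound, we use about $n$ points arranged as a product $I\times Y\times F$, and classifiers that err on a product set $I_0\times Y_0\times T$. Each factor accounts for one feature of (1).

- $I_0$ is an arbitrary set of about $\Lambda$ elements. It gives the factor $\Lambda$.
- $Y_0$ is an affine subspace over $\mathbb F_2$ with about $\ln(e/\tau)$ elements. Every dense set contains many such subspaces, which gives the logarithm.
- $T$ is a set on which a four-wise independent sign is constant. No training set can balance all such signs, which gives the square root.

The difficulty is that there are polynomially many signs in $n$, possibly far more than $N$. We verify the value of a sign using a short certificate that a single base hypothesis can spot-check. The set $T$ consists of the points sharing one certificate. The number of certificates is the loss $(1+\tau n)^{C/\ln N}$ in Theorem 1.

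## 3 Main Proof

### 3.1 Preliminaries

In Sections 3 and 5–7 we assume (2), with $c$ sufficiently small and $C$ sufficiently large. Asymptotic notation hides only universal constants. Let $\gamma=12\theta$, and let $u$ be the power of two in $[32n,64n)$. For a real vector $v$ we write $v(A)=\sum_{x\in A}v(x)$, and $t_+=\max\{t,0\}$.

#### Statement Reduction

Let $U$ be a set of size $u$. A pair $(p,p')$ of probability vectors on $U$ is *admissible* if $p$ is uniform on a set of at least $u/2$ points and $p'$ vanishes on at least $u/8$ of those points. In particular,
$$\|p-p'\|_1\ge1/4\qquad\text{and}\qquad p(A)\le2|A|/u\quad\text{for all }A\subseteq U.\tag{3}$$
A class $\mathcal G\subseteq\{-1,+1\}^U$ *cuts out* $A\subseteq U$ if some $f\in\mathcal C(\mathcal G)$ is at most $0$ on $A$ and exceeds $3\theta$ outside $A$.

**Lemma 4.** *Let $|\mathcal G|\le N/4$ and $\Delta>0$. Suppose that for every admissible pair, $\mathcal G$ cuts out a set $A$ with $p'(A)\le\tau$ and $p(A)-p'(A)\ge2\Delta$. Then $\Delta$ is unavoidable at level $\tau$.*

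#### Four-Wise Independent Signs

Let $w\ge2$ be a power of two, let $F$ be the field with $w$ elements, and put $s=4\log_2w$. Regard $\Phi(x)=(1,x,x^2,x^3)\in F^4$ as a vector in $\mathbb F_2^s$, and define
$$\chi_\omega(x)=(-1)^{\langle\omega,\Phi(x)\rangle},\qquad\omega\in\mathbb F_2^s.$$
Any four or fewer distinct vectors $\Phi(x)$ are linearly independent, by the Vandermonde determinant. Hence these signs are four-wise independent for uniform $\omega$.

For $v\in\mathbb R^F$, the variable $X=\langle v,\chi_\omega\rangle$ therefore has $\mathbb EX^2=\|v\|_2^2$ and $\mathbb EX^4\le3\|v\|_2^4$. Hölder's inequality gives the standard estimate [Ber97]
$$\mathbb E_\omega|\langle v,\chi_\omega\rangle|\ge\frac{\|v\|_2}{\sqrt3}\ge\frac{\|v\|_1}{\sqrt{3w}}.\tag{4}$$

#### Splitting into Smaller Tasks

We first record that votes can shatter $\Theta(\Lambda)$ points with margin. This is known [GKLMN19, CLZ26], and we include a short proof of the form we need.

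**Lemma 5.** *There are a power of two $d=\Theta(\Lambda)$ and a class $\mathcal G_0\subseteq\{-1,+1\}^{[4d]}$ of size at most $\sqrt N$ such that $\mathcal C(\mathcal G_0)\supseteq[-2\gamma,2\gamma]^{4d}$.*

Fix this $d$ and put $R=u/d$. Then $R=\Theta(n/\Lambda)$ is a power of two, and $R\ge8$.

A set *has a test over* $\mathcal G$ if some function in $\mathcal C(\mathcal G)$ equals $0$ on the set and is at least $\gamma$ elsewhere.

**Lemma 6.** *Let $I$ be a set, $Y=\mathbb F_2^{2r}$, and $F$ a field as above, each of size at most $u$. There are classes $\mathcal G_1,\mathcal G_2,\mathcal G_3$ of sign functions on $I,Y,F$ respectively, each of size at most $N/12$, such that:*

*(i) every $I_0\subseteq I$ with $|I_0|\le d$ has a test over $\mathcal G_1$;*

*(ii) every affine subspace $Y_0\subseteq Y$ with $|Y_0|\le r$ has a test over $\mathcal G_2$;*

*(iii) for every $\omega$, there is a partition of $F$ into at most $W=O(1)\cdot w^{O(1/\ln N)}$ sets, each of which has a test over $\mathcal G_3$ and on each of which $\chi_\omega$ is constant.*

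Call $I_0\times Y_0$ a *box* if $I_0$ and $Y_0$ are as in (i) and (ii). A box has at most $dr$ points. The next lemma finds a box that collects positive weight at nearly the average rate, however negative the other weights are.

**Lemma 7.** *Let $r$ be a power of two, $Y=\mathbb F_2^{2r}$ and $|I|\ge2^rd$. For every $a:I\times Y\to\mathbb R$ there is a box $B$ with*
$$a(B)\ge\frac{dr}{8|I||Y|}\sum_{\beta\in I\times Y}a(\beta)_+.$$

### 3.2 Proof

*Proof of Theorem 1.* It suffices to show that each of the two terms is unavoidable up to a constant factor, since we may then use the larger one.

Let $q$ be a power of two with $8\le q\le R$. Let $r=\Theta(\ln q)$ be the largest power of two with $8^r\le q$. Set
$$U=I\times Y\times F,\qquad |I|=dq/4^r,\qquad Y=\mathbb F_2^{2r},\qquad |F|=w=R/q,$$
omitting the last factor when $w=1$. Then $|U|=u$, $|I||Y|=dq$ and $|I|\ge2^rd$.

Let $\mathcal G$ be the union of the classes of Lemma 6, each acting on its own factor, so that $|\mathcal G|\le N/4$. The average of tests for $I_0$, $Y_0$ and $T$ vanishes on $I_0\times Y_0\times T$ and is at least $\gamma/3>3\theta$ elsewhere. Hence $\mathcal G$ cuts out every such product. We now verify the hypothesis of Lemma 4 for an admissible pair $(p,p')$.

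**The second term.** Take $q=R$. Let $Z$ be the set of points where $p>0$ and $p'=0$, so that $|Z|\ge u/8$. Apply Lemma 7 with $a=1$ on $Z$ and $a=-u$ elsewhere. It gives a box $B$ with $a(B)\ge dr/64$. As $a(B)>0$, the box lies inside $Z$. Therefore $p'(B)=0$ and
$$p(B)\ge\frac{|B|}{u}\ge\frac{r}{64R}=\Omega\left(\frac{\Lambda\ln(n/\Lambda)}{n}\right).$$

**The first term.** Let $\tau>0$, and let $q\ge8$ be the smallest power of two with $(\log_2q)/q\le\tau$. Then $\tau=\Theta(\ln(q)/q)$ and $\ln(e/\tau)=\Theta(\ln q)$, so
$$\sqrt{\frac{\tau\ln(e/\tau)\Lambda}{n}}=\Theta\left(\frac{\ln q}{\sqrt{qR}}\right).\tag{5}$$
If $q\ge R$, then (5) is $O(\ln(R)/R)$ and the second term dominates. We may thus assume $w=R/q\ge2$.

Put $v=p-p'$. For $\beta\in I\times Y$, let $v_\beta\in\mathbb R^F$ be the restriction of $v$ to $\{\beta\}\times F$. By (3) and (4), some $\omega$ satisfies
$$\sum_\beta|\langle v_\beta,\chi_\omega\rangle|\ge\frac1{4\sqrt{3w}}.\tag{6}$$
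Let $T$ range over the partition that Lemma 6(iii) gives for this $\omega$. Since $\chi_\omega$ is constant on each part, $\sum_{T,\beta}|v_\beta(T)|$ is at least the left side of (6). The numbers $v_\beta(T)$ sum to zero, so their positive parts make up half of that total. Hence some $T$ satisfies
$$\sum_\beta v_\beta(T)_+\ge\frac1{8W\sqrt{3w}}.$$
Lemma 7 with $a(\beta)=v_\beta(T)$ gives a box $B$ for which $A=B\times T$ satisfies
$$p(A)-p'(A)\ge\frac r{8q}\cdot\frac1{8W\sqrt{3w}}=\frac{r}{64W\sqrt{3qR}}.$$
Moreover, $p'(A)\le p(A)\le2r/q\le\tau$ by (3). Finally, $w\le\tau R\le64\tau n$, so $W=O(1)\cdot(1+\tau n)^{O(1/\ln N)}$. Comparing with (5) and applying Lemma 4 completes the proof. ∎

*Proof of Theorem 3.* Let $U=[4d]\times F$ with $w=R/4$. Split the $s$ coordinates of $\Phi$ into an even number $J=O(1+\log_Nn)$ of blocks, each of length at most $\frac12\log_2N$. The assumption $n\le N^{c/\theta}$ gives $J\le1/\gamma$.

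Let $\mathcal G$ consist of $\mathcal G_0$ acting on the first factor, all parities of coordinates of $\Phi(x)$ within a single block, and the negations of these parities. Then $|\mathcal G|\le(2J+1)\sqrt N\le N/4$.

Fix an admissible pair and put $v=p-p'$. As in (6), there are $\omega$ and $\sigma\in\{-1,+1\}^{4d}$ with
$$\sum_{i,x}v(i,x)\,\sigma_i\,\chi_\omega(x)\ge\frac1{4\sqrt{3w}}.$$
Write $\chi_\omega=g_1\cdots g_J$ as a product of block parities. For $\varepsilon\in\{-1,+1\}^J$, put $\Gamma_\varepsilon=\frac1J\sum_j\varepsilon_jg_j$. If $\Gamma_\varepsilon(x)=0$, then exactly $J/2$ of the terms $\varepsilon_jg_j(x)$ are negative. So for uniform $\varepsilon$,
$$\mathbb E_\varepsilon\big[\varepsilon_1\cdots\varepsilon_J\,\mathbf 1\{\Gamma_\varepsilon(x)=0\}\big]=(-1)^{J/2}\,2^{-J}\binom J{J/2}\chi_\omega(x).$$
Since $2^{-J}\binom J{J/2}\ge1/\sqrt{2J}$, some $\varepsilon$ satisfies
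$$\Big|\sum_{i,x}v(i,x)\,\sigma_i\,\mathbf 1\{\Gamma_\varepsilon(x)=0\}\Big|\ge\frac1{4\sqrt{6Jw}}.$$

Now break the ties of $\Gamma_\varepsilon$ in the two opposite ways,
$$f_\pm(i,x)=\tfrac12\big(\Gamma_\varepsilon(x)\pm\gamma\sigma_i\big).$$
These functions and their negations lie in $\mathcal C(\mathcal G)$. Nonzero values of $\Gamma_\varepsilon$ have absolute value at least $2/J\ge2\gamma$, so $|f_\pm|\ge\gamma/2>3\theta$ everywhere. Thus $\mathcal G$ cuts out the sets $A_\pm=\{f_\pm<0\}$ and their complements.

We have $\mathbf 1_{A_-}-\mathbf 1_{A_+}=\sigma_i\mathbf 1\{\Gamma_\varepsilon(x)=0\}$ and $v(U)=0$. One of these four sets $A$ therefore has $v(A)\ge1/(8\sqrt{6Jw})$. As $w=\Theta(n/\Lambda)$, Lemma 4 gives the theorem. ∎

## 4 Conclusion

When $\tau n$ is polynomial in $N$, the bound (1) is the best possible for any training set of $n$ points, and no summary of the same size does better. For larger $n$, chosen training sets gain a power of $n$ whose exponent has order $1/\ln N$ at fixed $\theta$ and $\tau$.

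Two questions remain open. For $n$ far beyond $N^{1/\theta}$, our bounds place the exponent between orders $\theta/\ln N$ and $1/\ln N$, so its dependence on the margin is not determined there. We also do not know the exact rate when $\tau n$ is superpolynomial in $N$ but $\tau$ is so small that Theorem 2 does not improve on (1).

## 5 Reducing to Admissible Pairs

*Proof of Lemma 4.* Put $K=\lceil N/2\rceil$. Given sets $B_1,\dots,B_K\subseteq U$, map each $x\in U$ to a point of $\{-1,+1\}^N$ as follows. The first $|\mathcal G|$ coordinates list the values $g(x)$ for $g\in\mathcal G$. The next $K$ coordinates, denoted $h_1,\dots,h_K$, have $h_j=-1$ exactly when $x\in B_j$. The remaining coordinates, of which there is at least one, equal $+1$. Label every point $+1$, and let $\mathcal D$ be the image of the uniform distribution on $U$.

For (a), fix any $B_1,\dots,B_K$. Lift $S$ to a probability vector $p'$ on at most $n$ points of $U$ by picking preimages, and let $p$ be uniform on $U$. This pair is admissible. The function $f$ that cuts out the promised set $A$ has $\mathcal L_{\mathcal D}(f)=p(A)$ and $\mathcal L_S^\theta(f)=p'(A)$, which proves (a).

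For (b), we follow the encoding argument of [LMTU16]. By Hoeffding's inequality, a Hamming ball of radius $u/8$ contains at most an $e^{-u/16}$ fraction of $\{0,1\}^{u/2}$. A greedy choice thus gives at least $e^{u/16}$ words at pairwise distance at least $u/8$. Split $U$ into pairs and let each word select one point from each pair. This yields a family $\mathcal B$ of sets of size $u/2$, with $|B\setminus B'|\ge u/8$ for distinct members.

There are at least $e^{uK/16}\ge e^{nN}>2^{nN}$ tuples in $\mathcal B^K$. Two different tuples, with distributions $\mathcal D$ and $\mathcal D'$, therefore receive the same encoding. Choose $j$ with $B_j\ne B'_j$, and let $p,p'$ be uniform on $B_j,B_j'$. This pair is admissible. Let $f_A$ cut out the promised set $A$, and put
$$f=\tfrac13(f_A+1+h_j)\in\mathcal C(\mathcal H),$$
where $1$ stands for a constant coordinate. Then $f=f_A/3$ where $h_j=-1$, and $f\ge1/3$ elsewhere. Hence
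$$\mathcal L^\theta_{\mathcal D'}(f)=p'(A)/2=:t\le\tau,\qquad\mathcal L_{\mathcal D}(f)=p(A)/2\ge t+\Delta.$$
The decoder would have to both accept and reject $(f,t)$. ∎

## 6 Finding a Heavy Box

We begin with a version of Szemerédi's cube lemma [Sze69]. Densities are taken in $I\times Y$, and the hypotheses of Lemma 7 are in force.

**Claim 8.** *Let $1\le2^j\le r$. Every $Z\subseteq I\times Y$ of density $\alpha\ge2\cdot2^{-r/2^j}$ contains a box with $|I_0|=d$ and $|Y_0|=2^j$.*

*Proof.* For a linear subspace $V\subseteq Y$, let
$$Z(V)=\{(i,y):\{i\}\times(y+V)\subseteq Z\}.$$
For $k=0,\dots,j$ we construct $V_k$ of dimension $k$ such that $Z(V_k)$ has density $\alpha_k\ge2(\alpha/2)^{2^k}$. This bound implies $\alpha_k\ge2\cdot2^{-r}$. Start with $V_0=\{0\}$.

Given $V_k$, draw $z\in Y$ uniformly and intersect $Z(V_k)$ with its translate by $z$ in the second coordinate. Within each row $\{i\}\times Y$, the expected density of the intersection is the square of the density of $Z(V_k)$ in that row. By convexity, the overall expected density is at least $\alpha_k^2$.

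The choices $z\in V_k$ contribute $\alpha_k2^k/4^r\le\alpha_k2^{-r}\le\alpha_k^2/2$ to this expectation. So some $z\notin V_k$ gives density at least $\alpha_k^2/2$, and we let $V_{k+1}$ be spanned by $V_k$ and $z$.

Finally, $\alpha_j\ge2^{-r}$. Hence for some $y$, at least $2^{-r}|I|\ge d$ indices $i$ have $(i,y)\in Z(V_j)$. Take $d$ of them as $I_0$, and take $Y_0=y+V_j$. ∎

*Proof of Lemma 7.* Let $M\ge0$ be the maximum of $a(B)$ over all boxes, including the empty box. For $0\le j\le\log_2r$, let
$$Z_j=\{\beta:a(\beta)>M/(d2^j)\}.$$
By maximality of $M$, the set $Z_j$ contains no box with $|I_0|=d$ and $|Y_0|=2^j$. We bound the mean of $a_+$ in three parts.

- Each column $I\times\{y\}$ contains fewer than $d$ points of $Z_0$. They form a box, so their total weight is at most $M$. Thus $Z_0$ contributes at most $M/|I|\le M/(dr)$.
- For $j\ge1$, Claim 8 shows that $Z_j$ has density below $2\cdot2^{-r/2^j}$. So $Z_j\setminus Z_{j-1}$ contributes at most $\frac{4M}{dr}\cdot\frac r{2^j}2^{-r/2^j}$. Since $\sum_{i\ge0}2^i2^{-2^i}<3/2$, these contributions total at most $6M/(dr)$.
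- Every remaining point has $a\le M/(dr)$.

The mean of $a_+$ is therefore at most $8M/(dr)$, as required. ∎

## 7 Constructing the Tests

*Proof of Lemma 5.* Let $w_0$ be the largest power of two with $1/\sqrt{3w_0}\ge2\gamma$, and let $b$ be the largest power of two not exceeding $\frac14\log_2N$. Put $d=w_0b/4=\Theta(\Lambda)$, and identify $[4d]$ with $\mathbb F_{w_0}\times[b]$.

Let $\mathcal G_0$ consist of the functions $(x,j)\mapsto\sigma_j\chi_\omega(x)$, for all $\sigma\in\{-1,+1\}^b$ and all $\omega$. By (2), there are at most $2^bw_0^4\le\sqrt N$ of them. For any real vector $v$ with blocks $v_1,\dots,v_b$, estimate (4) gives
$$\max_{g\in\mathcal G_0}\langle g,v\rangle\ge\mathbb E_\omega\sum_j|\langle v_j,\chi_\omega\rangle|\ge2\gamma\|v\|_1.$$
So no hyperplane separates a point of $[-2\gamma,2\gamma]^{4d}$ from $\mathcal C(\mathcal G_0)$. ∎

*Proof of Lemma 6.* By (2), we have $d=O(N^{2c}\ln N)$ and $r,s,\ln u=O(N^c)$. All class sizes below are therefore at most $N/12$.

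**(i)** Draw $m=\lceil24d\ln u\rceil$ independent uniform maps $\pi_t:I\to[4d]$. By Chernoff's bound, two fixed indices collide under more than $m/(2d)$ of the maps with probability at most $e^{-m/(12d)}\le u^{-2}$. Fix maps for which this happens for no pair.

Let $\mathcal G_1=\{g\circ\pi_t:g\in\mathcal G_0,\ t\le m\}$, which has size at most $m\sqrt N$. By Lemma 5, its convex hull contains
$$i\mapsto\frac{2\gamma}m\,\big|\{t:\pi_t(i)\notin\pi_t(I_0)\}\big|.$$
This function vanishes on $I_0$. An index outside $I_0$ collides with $I_0$ under at most $m/2$ maps, so its value is at least $\gamma$.

**(ii)** For $\xi\in Y$, write $e_\xi(y)=(-1)^{\langle\xi,y\rangle}$. By Hoeffding's inequality and a union bound, there is a list of $O(r^3)$ vectors $\xi$ such that
$$|\mathbb E_\xi\,e_\xi(y)|\le\frac1{4r}\qquad\text{for all }y\ne0,$$
where $\xi$ is uniform in the list. Let $\mathcal G_2$ consist of the constant $1$ and the functions $\pm e_\xi$ from the list.

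Write $Y_0=y_0+V$ with $V$ linear, and note that $\mathbf 1\{\xi\perp V\}=|V|^{-1}\sum_{z\in V}e_\xi(z)$. It follows that $\Pr[\xi\perp V]\ge3/(4r)$, and that
$$\big|\mathbb E_\xi[\mathbf 1\{\xi\perp V\}\,e_\xi(y+y_0)]\big|\le\frac1{4r}\qquad\text{for }y\notin Y_0.$$
So the function
$$y\mapsto\mathbb E_\xi\Big[\tfrac12\big(1-e_\xi(y_0)e_\xi(y)\big)\ \Big|\ \xi\perp V\Big]$$
lies in $\mathcal C(\mathcal G_2)$, vanishes on $Y_0$, and is at least $1/3\ge\gamma$ elsewhere.

**(iii)** We use the following consequence of the tower of Garcia and Stichtenoth [GS96]: *for every $\kappa\in\{8,8^2,\dots\}$ there is a function field over $\mathbb F_{64}$ with genus at most $\kappa$ and at least $7\kappa$ rational places.*

Fix a rational place $P$. Consider the functions whose only pole is at $P$ and has order at most $2\kappa$, and evaluate them at $6\kappa$ other rational places. By Riemann's inequality, this gives a linear code of dimension at least $\kappa$. A sum of products of two such functions has pole order at most $4\kappa$, so it is either zero or has at most $4\kappa$ zeros. After reordering coordinates, we obtain a linear encoder $E:\mathbb F_{64}^\kappa\to\mathbb F_{64}^{6\kappa}$ with two properties:

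- the first $\kappa$ coordinates of a codeword equal its message;
- any sum of coordinatewise products $E(x)*E(x')$ is either zero or has at least $2\kappa$ nonzero coordinates.

Put $\ell=\lfloor\frac1{12}\log_2N\rfloor$, and take the smallest $\kappa$ with $\kappa\ell\ge s$. Then $\kappa\le8+8s/\ell$. Pad $\omega$ and $\Phi(x)$ with zeros, and split them into $\ell$ blocks $\omega_j,\Phi_j(x)\in\mathbb F_2^\kappa\subseteq\mathbb F_{64}^\kappa$. Following [AW09, Rub18], define the certificate
$$z(x)=\sum_{j=1}^\ell E(\omega_j)*E(\Phi_j(x)).$$
Its first $\kappa$ coordinates sum to $\langle\omega,\Phi(x)\rangle$, so $\chi_\omega$ is constant on each level set of $z$. The number of level sets is at most $W=64^{6\kappa}=O(1)\cdot w^{O(1/\ln N)}$.

For $t\le6\kappa$, $\alpha\in\mathbb F_{64}^\ell$ and $\eta\in\mathbb F_{64}$, define
$$g_{t,\alpha,\eta}(x)=\begin{cases}-1&\text{if }\sum_j\alpha_jE(\Phi_j(x))_t=\eta,\\+1&\text{otherwise.}\end{cases}$$
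These functions form $\mathcal G_3$. This class does not depend on $\omega$, contains the constant $1$, and has size at most $384\kappa\sqrt N$.

Let $b$ be a value of $z$. Each indicator $\mathbf 1\{z(x)_t\ne b_t\}$ equals $(1+g(x))/2$ for some $g\in\mathcal G_3$. The average of these indicators over $t$ thus lies in $\mathcal C(\mathcal G_3)$. It vanishes where $z(x)=b$, and by the second property of $E$ it is at least $1/3\ge\gamma$ elsewhere. ∎

## 8 Beating Random Sampling

We now prove Theorem 2, without assuming (2). Put
$$k=\log_Nn,\qquad L_\theta=22\,\theta^{-1}e^{-k\theta/24}.$$

### 8.1 Bounding the Remainder

The next lemma sharpens the decomposition of [LS25] described in Section 2.

**Lemma 9.** *For every $\theta\in(0,1]$ there are a function $\phi_\theta$ and a polynomial $P_\theta$ of degree at most $\max\{0,k/4-1\}$ such that, on $[-1,1]$,*
$$\mathbf 1\{t\le0\}\le\phi_\theta(t)\le\mathbf 1\{t\le\theta\},$$
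*and $\psi_\theta=\phi_\theta-P_\theta$ is $L_\theta$-Lipschitz with $\psi_\theta(0)=0$.*

*Proof.* If $k<8$, take $P_\theta=1$ and let $\phi_\theta$ decrease linearly from $1$ to $0$ on $[0,\theta]$.

Otherwise put $\nu=\lfloor(k-8)/16\rfloor$ and $Q(t)=T_\nu(1+t(\theta-t))^2$, where $T_\nu$ is the Chebyshev polynomial. For $t\in[-1,1]\setminus[0,\theta]$, the argument of $T_\nu$ lies in $[-1,1]$, so $0\le Q(t)\le1$.

On $[\theta/4,3\theta/4]$ we have $t(\theta-t)\ge\theta^2/8$. Using $T_\nu(1+x)\ge\frac12(1+\sqrt{2x})^\nu$ for $x\ge0$, and $\nu\ge k/16-3/2$, we get
$$Z:=\int_0^\theta Q\ \ge\ \frac\theta8\Big(1+\frac\theta2\Big)^{2\nu}\ \ge\ \frac\theta8e^{2\nu\theta/3}\ \ge\ \frac1{L_\theta}.$$
Let $P_\theta(t)=1-Z^{-1}\int_0^tQ$, which has degree $4\nu+1\le k/4-1$. It decreases from $1$ to $0$ on $[0,\theta]$. Let $\phi_\theta$ equal $P_\theta$ on this interval, $1$ to its left and $0$ to its right. Then $\psi_\theta$ vanishes on $[0,\theta]$ and has derivative $Q/Z\in[0,L_\theta]$ elsewhere. ∎

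### 8.2 Rounding

We use the random walk of Lovett and Meka [LM15], in continuous time and compared with a Gaussian in the spirit of Eldan and Singh [ES18]. Below, $g$ denotes a standard Gaussian vector.

**Lemma 10.** *Let $\|\cdot\|$ be a seminorm on $\mathbb R^m$, let $V$ be a subspace of codimension at most $m/4$, and let $z\in[0,1]^m$. There is $z'\in[0,1]^m$ with at least $m/4$ coordinates in $\{0,1\}$ such that $z'-z\in V$ and $\|z'-z\|\le3\,\mathbb E\|g\|$.*

*Proof.* Let $B_t$ be a standard Brownian motion, and set $X_0=z$ and $dX_t=\Pi_t\,dB_t$. Here $\Pi_t$ is the orthogonal projection onto the vectors of $V$ that vanish on every coordinate where $X_t$ has reached $0$ or $1$. The projection changes at most $m$ times, and its rank never increases.

Each coordinate of $X_t$ is a martingale in $[0,1]$, so its variance is at most $1/4$. By Itô's isometry,
$$\mathbb E\operatorname{rank}\Pi_1\le\mathbb E\int_0^1\operatorname{rank}\Pi_t\,dt=\mathbb E\|X_1-z\|_2^2\le m/4.$$
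Thus $\operatorname{rank}\Pi_1\le m/2$ with probability at least $1/2$. In that event, at least $m/4$ coordinates of $X_1$ lie in $\{0,1\}$.

The matrix $2\Pi_t-\mathrm{Id}$ is orthogonal, so $B'=\int(2\Pi_t-\mathrm{Id})\,dB_t$ is also a standard Brownian motion. Since $X_1-z=(B_1+B_1')/2$, we have $\mathbb E\|X_1-z\|\le\mathbb E\|g\|$. By Markov's inequality, $\|X_1-z\|\le3\,\mathbb E\|g\|$ with probability at least $2/3$. The two events intersect, and we take $z'=X_1$ for an outcome in both. ∎

### 8.3 Proof of Theorem 2

Consider first the margins $\theta\in\{1,2^{-1},\dots,2^{-N}\}$. Given $m$ labeled points, define the seminorm
$$\|z\|=\max_\theta\ \frac1{L_\theta}\sup_{f\in\mathcal C(\mathcal H)}\Big|\sum_{i=1}^mz_i\,\psi_\theta(y_if(x_i))\Big|.$$
The Gaussian contraction inequality [LT91, Corollary 3.17] says that applying a $1$-Lipschitz map fixing $0$ to each coordinate increases $\mathbb E\sup_t|\langle g,t\rangle|$ by a factor of at most $4$. So at $z=g$, each term of the maximum has expectation at most
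$$4\,\mathbb E\max_{h\in\mathcal H}\Big|\sum_ig_iy_ih(x_i)\Big|\le4\sqrt{2m\ln(2N)}.$$
Each term is also a $\sqrt m$-Lipschitz function of $g$. Gaussian concentration over the $N+1$ margins gives
$$\mathbb E\|g\|=O(\sqrt{m\ln N}).\tag{7}$$

Every function $P_\theta(yf(x))$ is a linear combination of monomials of degree at most $\max\{0,k/4-1\}$ in the $N$ signs $yh(x)$. Including the constant, there are $M\le N^{k/4}=n^{1/4}$ such monomials.

**Halving a multiset.** Take $2m$ points and start from $z=(\frac12,\dots,\frac12)$. While at least $4M$ coordinates of $z$ are fractional, apply Lemma 10 to those coordinates, with $V$ the space of vectors orthogonal to all $M$ monomials.

Each step reduces the number of fractional coordinates by at least a quarter. By (7), the total change in $z$ therefore has seminorm $O(\sqrt{m\ln N})$. The change is orthogonal to every $P_\theta(yf(x))$, so for all $f$ and all these $\theta$,
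$$\Big|\sum_i\big(z_i-\tfrac12\big)\phi_\theta(y_if(x_i))\Big|=O(L_\theta\sqrt{m\ln N}).$$
The sum of the coordinates is still $m$. Round the remaining fractional coordinates to $0$ or $1$ while preserving this sum, and keep the $m$ points with $z_i=1$. As $0\le\phi_\theta\le1$, the average of $\phi_\theta(yf(x))$ over the multiset changes by
$$O\big(L_\theta\sqrt{\ln(N)/m}+M/m\big).$$

**Iterating.** Only the finitely many patterns $(yh(x))_{h\in\mathcal H}$ matter. For large $j$, some multiset of $2^jn$ points from the support of $\mathcal D$ matches the distribution of these patterns within total variation distance $1/n$. Halve it $j$ times to obtain $S$. The errors form geometric series, so
$$\big|\mathbb E_{\mathcal D}\,\phi_\theta(yf(x))-\mathbb E_S\,\phi_\theta(yf(x))\big|\le\epsilon_\theta,$$
where
$$\epsilon_\theta=O\left(L_\theta\sqrt{\frac{\ln N}n}+n^{-3/4}\right)=O\left(n^{-\theta/(24\ln N)}\sqrt{\frac{\ln N}{\theta^2n}}\right).$$
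By Lemma 9, this gives $\mathcal L_{\mathcal D}(f)\le\mathcal L_S^\theta(f)+\epsilon_\theta$. For the summary, store the $n$ patterns of $S$ and accept $(f,t)$ exactly when $\mathbb E_S\,\phi_\theta(yf(x))\le t+\epsilon_\theta$. This summary has error $3\epsilon_\theta$.

For any other $\theta\ge2^{-N}$, round $\theta$ down to a power of two. This costs a constant factor and replaces $24$ by $48$. For $\theta<2^{-N}\le1/n$, the claimed error exceeds $1$ and there is nothing to prove. ∎
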